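# A Short Proof of the Convergence Rate of Plug-in Bandwidths for Bivariate Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Opsomer and Ruppert proposed a plug-in rule for the bandwidths of a bivariate additive model fitted by local linear backfitting. This article gives an elementary, self-contained proof that the rule estimates the asymptotically optimal bandwidths at the relative rate $O_p(n^{-2/7})$. The design density is Lipschitz and satisfies their dependence bound, the components have four continuous derivatives and non-constant second derivatives, and the errors have four moments. For independent covariates they also state a limit in probability relative to the exact MASE-optimal bandwidths. For a Lipschitz kernel, with the MASE minimized over bandwidths of order $n^{-1/5}$, we recover their constant together with two boundary terms that their argument omits. The limit as stated holds if and only if the second derivative of the component has mean zero and vanishes at both endpoints.

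## 1 Introduction

The bivariate additive model is

$$Y_i=\alpha+m_1(X_i)+m_2(Z_i)+\varepsilon_i,\qquad Em_1(X)=Em_2(Z)=0. \tag{1}$$

It is commonly fitted by the backfitting algorithm of Buja *et al.* [1], which needs one bandwidth per component. Opsomer and Ruppert [6] extended the univariate plug-in rule of Ruppert *et al.* [8] to this problem. Their main result has two parts. Theorem 2.4 of [6] gives the relative rate $O_p(n^{-2/7})$ for possibly dependent covariates, and Theorem 2.3 of [6] identifies the leading constant for independent ones.

The proof in [6] first finds the asymptotic bias and variance of every pilot estimator. This involves a fourfold sum of covariances split into eight groups, a separate analysis of the residual variance, and the bias expansions of Opsomer and Ruppert [7]. The details are left to a thesis. The closest later work that we know is Mammen and Park [5]. For the different method of smooth backfitting, they prove that plug-in bandwidths are consistent and derive the rate $n^{-2/7}$ heuristically.

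Our first goal is a simpler proof, which rests on three observations.

1. The inverse of the backfitting matrix has bounded row sums. No expansion of this inverse is needed.
2. The vectors that enter the curvature estimates have errors of order $n^{-1/7}$. Testing the backfitting equations against their population solution shows that these errors contribute only $n^{-2/7}$. No variance formula for the estimates is needed.
3. The triangle inequality is enough for the residual variance.

For the main theorems, the only probability inequalities used are those of Hoeffding, Markov and Minkowski. No result of [6], [7] or [8] is assumed.

Some ingredients are borrowed. The approximation $S_1^*S_2^*\approx T$, which we prove afresh, is from [7]. Comparing backfitting with its population equations is central to [1] and to Mammen *et al.* [4]. Our expansion of the square in the independent case follows the heuristic in [5]. The second observation is analogous to the Aubin–Nitsche duality argument for finite elements.

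The second goal is to account for the boundary, which the method of [6] ignores. Cheng [2] studied its effect on plug-in rules in density estimation. Theorem 2.4 of [6] is unaffected, but **Theorem 2.3 of [6] is false if read literally**. We prove an expansion that reduces to it when two explicit boundary terms are dropped, and we determine exactly when the literal statement holds.

Section 2 states the results, Section 3 gives an example, and the Appendix contains the proofs.

## 2 Theoretical Properties

### 2.1 Model and Assumptions

The pairs $(X_i,Z_i)$ are independent with density $f$ on $[a_1,b_1]\times[a_2,b_2]$ and marginal densities $f_1,f_2$. Put $\ell_j=b_j-a_j$, $q=f/(f_1f_2)$ and $\phi_j=m_j''-Em_j''$. We assume throughout:

**(AS.I)** The kernel $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

**(AS.II)** $f$ is Lipschitz on the rectangle, $f_j>0$ on $[a_j,b_j]$, and $\rho=\sup|q-1|<1$.

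**(AS.III)** Each $m_j$ has four continuous derivatives, and $\theta_j^a=E\phi_j^2>0$.

**(AS.IV)** The errors are i.i.d. and independent of the covariates, with mean 0, variance $\sigma^2>0$ and finite fourth moment.

These make explicit the working conditions of [6]. The Lipschitz condition is not listed there, but Theorem 2.1 of [6] uses derivatives of $f$ of order four. Likewise, Theorem 2.2 of [6] uses the fourth moment. We take the kernel weights to be nonnegative, as usual, and we do not need the conditions of [6] on sign changes.

A function is identified with its vector of values at the observations. Let $\langle u,v\rangle=u^Tv/n$ and $\|u\|^2=\langle u,u\rangle$. Let $J=\mathbf 1\mathbf 1^T/n$ and $C=I-J$, and let $P_1,P_2$ denote conditional expectation given $X$ and given $Z$. Write $\mu_k(L)=\int s^kL(s)\,ds$, $R(L)=\int L^2$ and $\mu_2=\mu_2(K)$. With $U(s)=(1,s,\dots,s^p)^T$, the equivalent kernels are

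$$K_{(r,p)}(s)=r!\,e_{r+1}^T\Big(\int UU^TK\Big)^{-1}U(s)K(s).$$

Let $S_j$ be the local polynomial smoother matrix of degree $p$ for covariate $j$, and let $S_j^*=CS_j$. The fit is $\hat m=\bar Y+\hat m_1+\hat m_2$, where, with pairs denoting stacked vectors,

$$M(\hat m_1,\hat m_2)=(S_1^*Y,S_2^*Y),\qquad M=\begin{bmatrix}I&S_1^*\\ S_2^*&I\end{bmatrix}. \tag{2}$$

For $p=1$ and bandwidths $h_1,h_2$, the MASE is the expectation of $\|\hat m-\alpha-m_1-m_2\|^2$ given the covariates. Let $T_{il}=\{q(X_i,Z_l)-1\}/n$ and

$$w_1=(I-T)^{-1}m_1''-(I-T^T)^{-1}P_2m_1'',\qquad w_2=(I-T^T)^{-1}m_2''-(I-T)^{-1}P_1m_2''.$$

With $\theta_{jk}=\langle w_j,w_k\rangle$, the bandwidths $h_{j,AMASE}$ minimize

$$\frac{\mu_2^2}{4}\big(\theta_{11}h_1^4+c\,\theta_{12}h_1^2h_2^2+\theta_{22}h_2^4\big)+\sigma^2R(K)\Big(\frac{\ell_1}{nh_1}+\frac{\ell_2}{nh_2}\Big) \tag{3}$$

over $(0,\infty)^2$. The display in [6] has $c=1$, whereas expanding the squared bias gives $c=2$. Our proof covers both.

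For independent covariates $w_j=\phi_j$, and [6] sets $\theta_{12}=0$. Then

$$h_{j,AMASE}=\Big(\frac{\sigma^2R(K)\ell_j}{n\mu_2^2\theta_{jj}}\Big)^{1/5},\qquad n^{1/5}h_{j,AMASE}\to_P H_j=\Big(\frac{\sigma^2R(K)\ell_j}{\mu_2^2\theta_j^a}\Big)^{1/5}. \tag{4}$$

### 2.2 Estimation of Regression Functionals

Fit (2) with $p=3$ and bandwidths $g_j=G_jn^{-1/7}$, where $G_j>0$. Let $V_j$ be the corresponding smoother matrix for the second derivative. Put

$$\hat m_1''=V_1(Y-\hat m_2),\qquad \hat w_1=\big\{(I-S_1^*S_2^*)^{-1}-(I-S_2^*S_1^*)^{-1}S_2^*\big\}C\hat m_1'',$$

and define $\hat m_2''$ and $\hat w_2$ symmetrically. The general estimators are $\hat\theta_{jk}=\langle\hat w_j,\hat w_k\rangle$. For independent covariates, [6] uses $\hat\theta_{jj}=\|C\hat m_j''\|^2$ instead.

The constant in Theorem 2.3 of [6] is

$$D_j=-\frac1{5\theta_j^a}\Big\{\frac{\mu_4(K_{(2,3)})}{12}E\big(\phi_jm_j^{(4)}\big)G_j^2+\sigma^2R(K_{(2,3)})\ell_jG_j^{-5}\Big\}.$$

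The first boundary term is

$$\xi_j=-\frac{2n^{-5/7}}{5\theta_j^a}\sum_{l}(V_j^T\phi_j)_l\,\varepsilon_l,$$

where the sum runs only over observations whose $j$th covariate lies within $2g_j$ of an endpoint.

**Theorem 2.1** *(a) The matrix $(\theta_{jk})$ converges in probability to a positive definite matrix, and the general estimators satisfy $\hat\theta_{jk}-\theta_{jk}=O_p(n^{-2/7})$.*

*(b) For independent covariates and $\hat\theta_{jj}=\|C\hat m_j''\|^2$,*

$$n^{2/7}(\hat\theta_{jj}-\theta_{jj})=-5\theta_j^a(D_j+\xi_j)+o_p(1).$$

*Here $\xi_j=O_p(1)$, and $\xi_j=o_p(1)$ if $\phi_j(a_j)=\phi_j(b_j)=0$.*

### 2.3 Variance Estimation

Fit (2) with $p=1$ and bandwidths $\kappa_j=K_jn^{-1/5}$, where $K_j>0$, and put $\hat\sigma^2=\|Y-\hat m\|^2$. A crude bound is enough.

**Theorem 2.2** $\hat\sigma^2-\sigma^2=O_p(n^{-2/5})$.

### 2.4 Plug-in Bandwidth Estimators

For independent covariates, $\hat h_j$ results from inserting $\hat\theta_{jj}$ and $\hat\sigma^2$ in (4). No search region for the exact optimum is specified in [6]. Following [5], we let $(h_{1,MASE},h_{2,MASE})$ be any minimizer of the MASE over $n^{-1/5}\mathcal T$. Here $\mathcal T\subset(0,\infty)^2$ is an arbitrary compact rectangle with $(H_1,H_2)$ in its interior.

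For $0\le y\le1$, let

$$\gamma(y)=\frac{\nu_2^2-\nu_1\nu_3}{\mu_2(\nu_0\nu_2-\nu_1^2)},\qquad \nu_k=\int_{-y}^1s^kK(s)\,ds.$$

This is the factor by which the local linear bias changes at $y$ bandwidths from an endpoint. The second boundary term has the coefficient

$$B_j=\frac1{\theta_j^a}\sum_{x\in\{a_j,b_j\}}f_j(x)\int_0^1\Big[\{\gamma(y)m_j''(x)-Em_j''\}^2-\phi_j(x)^2\Big]dy.$$

**Theorem 2.3** *Let $X$ and $Z$ be independent. Then*

$$\frac{\hat h_j}{h_{j,AMASE}}-1=n^{-2/7}(D_j+\xi_j)+o_p(n^{-2/7}). \tag{5}$$

*If $K$ is also Lipschitz, then*

$$\frac{\hat h_j}{h_{j,MASE}}-1=n^{-2/7}(D_j+\xi_j)+\tfrac14B_jH_jn^{-1/5}+o_p(n^{-2/7}). \tag{6}$$

Dropping $\xi_j$ and $B_j$ from (6) gives Theorem 2.3 of [6]. The next result says when this is legitimate.

**Corollary 2.1** *Under the conditions of (6), $n^{2/7}(\hat h_j-h_{j,MASE})/h_{j,MASE}\to_P D_j$ if and only if $m_j''(a_j)=m_j''(b_j)=Em_j''=0$.*

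For possibly dependent covariates, $(\hat h_1,\hat h_2)$ minimizes (3) with the general estimators $\hat\theta_{jk}$ and $\hat\sigma^2$ inserted.

**Theorem 2.4** *With probability tending to one, (3) and its estimated version have unique minimizers. Each $n^{1/5}h_{j,AMASE}$ converges in probability to a positive constant, and*

$$\frac{\hat h_j-h_{j,AMASE}}{h_{j,AMASE}}=O_p(n^{-2/7}),\qquad j=1,2.$$

## 3 Example

Let the design be uniform on $[0,1]^2$ and let $K$ be Lipschitz. If $m_1''(x)=\sin2\pi x$, the limit stated in [6] holds for $\hat h_1$.

Now take $m_1''(x)=1+\sin2\pi x$, so that $B_1=4\int_0^1(\gamma-1)^2$. The function $\gamma$ is continuous, and $\gamma(0)<0$ by the Cauchy–Schwarz inequality. Hence $B_1>0$, and the error of $\hat h_1$ relative to $h_{1,MASE}$ has exact order $n^{-1/5}$. The step of [6] that fails here is the approximation $h_{1,MASE}=h_{1,AMASE}+O_p(n^{-3/5})$, taken over from density estimation.

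The simulations in [6] point the same way. The gap between the two optimal bandwidths is small for the sine component, whose second derivative vanishes at both endpoints. It is much larger for the polynomial component, whose second derivative does not. The authors themselves suggest the boundary as the cause.

## A Appendix: Proofs

### A.1 Preliminaries

For quantities determined by the covariates, $O(\cdot)$ and $o(\cdot)$ denote nonrandom bounds that hold uniformly in the observation indices, with probability tending to one. Statements about the first covariate apply equally to the second.

Let $\|A\|_\infty$ be the largest absolute row sum of $A$. For a random vector $v$, put

$$|v|_*=\max_i\{E(v_i^2\mid\text{covariates})\}^{1/2}.$$

If $A$ and $u$ are determined by the covariates, the inequalities of Minkowski and Markov give

$$|Av|_*\le\|A\|_\infty|v|_*,\qquad \|v\|=O_p(|v|_*),\qquad \langle u,v\rangle=O_p\Big(|v|_*\,n^{-1}\sum_i|u_i|\Big). \tag{7}$$

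Hoeffding's inequality [3] states that a mean of $n$ independent variables in $[-1,1]$ differs from its expectation by more than $x$ with probability at most $2e^{-nx^2/2}$. Put $\delta=(\log n/n)^{1/2}$. For nonrandom $\psi$, possibly depending on $n$, it follows that

$$n^{-1}\sum_k\psi(X_k,Z_k)=\iint\psi f+O(\delta\sup|\psi|). \tag{8}$$

This remains true, uniformly in $i$ and $l$, when $\psi$ has the covariates of observations $i$ and $l$ as further arguments. To see this, condition on those two observations and take a union bound.

In the first two lemmas, either $p=1$ and both bandwidths $g_j$ have order $g=n^{-1/5}$, or $p=3$ and both have order $g=n^{-1/7}$. In both cases $\eta=\delta/g=o(g)$.

Let $A=S_1$ and $r=0$, or, when $p=3$, let $A=g_1^2V_1$ and $r=2$. The kernel $L=K_{(r,p)}$ is even, and $\iota=\int L$ equals 1 or 0, respectively. With $f_1=0$ outside $[a_1,b_1]$, define the population weights by

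$$\lambda(x,x+g_1s)=\frac{r!}{g_1}e_{r+1}^TN(x)^{-1}U(s)K(s),\qquad N(x)=\int U(s)U(s)^TK(s)f_1(x+g_1s)\,ds.$$

By construction, $\int\lambda(x,y)f_1(y)\,dy=\iota$. We write $\lambda_j$ for the weights belonging to $S_j$. A point is *interior* if it is more than two bandwidths from both endpoints. The other points form the *boundary strips*.

**Lemma A.1**

*(a) $nA_{il}=\lambda(X_i,X_l)+O(\eta/g)$ and $\lambda=O(1/g)$. Both $A_{il}$ and $\lambda(X_i,X_l)$ vanish if $|X_i-X_l|>g_1$. Moreover, $\|A\|_\infty+\|A^T\|_\infty=O(1)$ and $|A\varepsilon|_*=O((ng)^{-1/2})$.*

*(b) If $x$ is at least $g_1$ from both endpoints, then $g_1\lambda(x,x+g_1s)=L(s)/f_1(x)+O(g)$.*

*(c) For nonrandom $\psi(x,z)$, which may have $X_i$ as a further argument,*

$$(A\psi)_i=\int\lambda(X_i,x)P_1\psi(x)f_1(x)\,dx+O(\eta\sup|\psi|).$$

*(d) For fixed Lipschitz $u(x)$, $(A^Tu)_l=\int\lambda(x,X_l)u(x)f_1(x)\,dx+O(\eta)$. For interior $X_l$ this equals $\iota u(X_l)+O(g)$.*

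*(e) $n(AS_2)_{il}=\iota\,q(X_i,Z_l)(S_2^T\mathbf 1)_l+O(g)+O(\eta/g)$. For independent covariates the term $O(g)$ is absent.*

**Proof:** By (8), a smoothing window or a boundary strip contains $O(ng)$ observations, and a product of two windows contains $O(ng^2)$. The matrices $N(x)$ are uniformly positive definite, because at least half of each window lies in the support. The entry $nA_{il}$ is $\lambda(X_i,X_l)$ with $N(X_i)$ replaced by its sample version, and by (8) the two matrices differ by $O(\eta)$. This proves (a). Part (b) follows from $N(x)=f_1(x)\int UU^TK+O(g)$.

For (c)–(e), scale $\psi$ so that $\sup|\psi|=1$. Replacing the matrix entries by population weights costs $O(\eta)$, by (a) and the counts above. Applying (8) then costs $O(\delta/g)$ in (c) and (d), and $O(\delta/g^2)$ in (e). The last claim of (d) follows from (b). In (e) we are left with

$$\iint\lambda(X_i,x)\lambda_2(z,Z_l)q(x,z)f_1(x)f_2(z)\,dx\,dz.$$

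Replacing $q(x,z)$ by $q(X_i,Z_l)$ costs $O(g)$, or nothing if $q\equiv1$. The integral then factors, and (d) identifies the second factor. ∎

Let $\beta_j=S_jm_j-m_j$ and $d_j=\hat m_j-Cm_j$. Local polynomials reproduce polynomials of degree $p$, so $\beta_j$ is a smoothed Taylor remainder. Apply Lemma A.1(c) to that remainder, restricted to the window. This gives a nonrandom function $\bar\beta_j$ of covariate $j$ such that

$$\beta_j=\bar\beta_j+O(g^{p+1}\eta),\qquad \bar\beta_j=O(g^{p+1}). \tag{9}$$

**Lemma A.2** *With probability tending to one $M$ is invertible, and $\|M^{-1}\|_\infty=O(1)$. Moreover,*

$$M(d_1,d_2)=(C\beta_1+S_1^*\varepsilon,\;C\beta_2+S_2^*\varepsilon),\qquad \hat m-\alpha-m_1-m_2=\bar\varepsilon+d_1+d_2, \tag{10}$$

*and $|d_j|_*=O(g^{p+1}+(ng)^{-1/2})$.*

**Proof:** The entries of $S_2^T\mathbf 1$ are bounded, and all but $O(ng)$ of them equal $1+O(g)$. Lemma A.1(e) therefore gives $\|S_1S_2-T-J\|_\infty=o(1)$. Since $S_1^*\mathbf 1=0$, we have $S_1^*S_2^*=CS_1S_2$. Also $C(T+J)=T-JT$, and $\|JT\|_\infty=O(\delta)$ by (8). Hence $\|S_1^*S_2^*\|_\infty\le\rho+o(1)$.

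The system $M(y_1,y_2)=(\zeta_1,\zeta_2)$ thus has the unique solution

$$y_1=(I-S_1^*S_2^*)^{-1}(\zeta_1-S_1^*\zeta_2),\qquad y_2=\zeta_2-S_2^*y_1, \tag{11}$$

and the Neumann series bounds $M^{-1}$. Substituting (1) in (2) gives (10). The last bound follows from (7), (9) and Lemma A.1(a). ∎

**Lemma A.3** *Let $u$ be Lipschitz on $[a,b]$, $\chi$ Lipschitz on $\mathbb R$, and $\Lambda$ bounded and even on $[-1,1]$. Then*

$$\int_a^b\!\int_{-1}^1u(x)\Lambda(s)\{\chi(x+gs)-\chi(x)\}\,ds\,dx$$

*is $O(g^2)$, and its derivative in $g$ is $O(g)$.*

**Proof:** Extended by zero, $u$ has bounded variation. So $\Gamma(y)=\int u(x)\chi(x+y)\,dx$ has the Lipschitz derivative $\int u(x-y)\chi'(x)\,dx$. The displayed integral vanishes at $g=0$. Since $\int s\Lambda(s)\,ds=0$, its derivative is $\int s\Lambda(s)\{\Gamma'(gs)-\Gamma'(0)\}\,ds=O(g)$. ∎

### A.2 The Rate and the Constant

**Proof of Theorem 2.1:** Here $p=3$, $n=g^{-7}$, $\eta=o(g^2)$ and $|d_j|_*=O(g^3)$.

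*Step 1: the derivative estimator.* Since $V_1$ annihilates constants, (10) gives

$$\Delta:=\hat m_1''-m_1''=V_1\varepsilon+(V_1m_1-m_1'')-V_1\beta_2-V_1S_2(\varepsilon-d_1). \tag{12}$$

Measure the four terms in $|\cdot|_*$. The first is $O(g)$. The second and third are $O(g^2)$, by Taylor's theorem and $\|V_1\|_\infty=O(g^{-2})$. By Lemma A.1(e), the entries of $V_1S_2$ are $O(1/(ng))$. Hence $|V_1S_2\varepsilon|_*=O(g^{5/2})$ and $|V_1S_2d_1|_*=O(g^2)$.

For fixed Lipschitz $u(x)$, Lemma A.1 shows that $(V_1^Tu)_l$ is $O(g^{-1})$ in the interior and $O(g^{-2})$ in the strips. Split $\langle u,V_1\varepsilon\rangle=\langle V_1^Tu,\varepsilon\rangle$ accordingly. The two parts have conditional variances

$$O(g^5)\ \text{ (interior)},\qquad O(g^4)\ \text{ (strips)}. \tag{13}$$

Consequently,

$$|\Delta|_*=O(g),\qquad \langle u,\Delta\rangle=O_p(g^2). \tag{14}$$

*Step 2: smoothing a function of the other covariate.* Let $v(z)$ be fixed and bounded, and let $u(x)$ be Lipschitz. We claim that

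$$S_1v-P_1v=O(g),\qquad\langle u,S_1v-P_1v\rangle=O(g^2). \tag{15}$$

The function $\chi=P_1v$ is Lipschitz because $q$ is. Extend it to a Lipschitz function on $\mathbb R$. By Lemma A.1(c), the $i$th entry of $S_1v-\chi$ is

$$\int\lambda_1(X_i,x)\{\chi(x)-\chi(X_i)\}f_1(x)\,dx+O(\eta)=O(g).$$

For interior $X_i$ it equals $\int K_{(0,3)}(s)\{\chi(X_i+g_1s)-\chi(X_i)\}\,ds+O(g^2)$. Using this expression in the strips as well changes the inner product by $O(g^2)$. Now apply (8), and then Lemma A.3 with $uf_1$ in place of $u$.

*Step 3: the population equations.* If $Ev(Z)=0$, then $P_1v(x)=\int\{q(x,z)-1\}v(z)f_2(z)\,dz$, so $\sup|P_1v|\le\rho\sup|v|$. The same holds for $P_2$. By contraction, the equations

$$u+P_1v=\phi_1,\qquad P_2u+v=0 \tag{16}$$

have a bounded solution $u(x),v(z)$ with zero means. The equations show that both functions are Lipschitz. Put $\omega_1=u+v$, and define $\omega_2$ symmetrically.

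By (8), $T\psi=P_1P_2\psi-E\psi+O(\delta)$ and $T^T\psi=P_2P_1\psi-E\psi+O(\delta)$ for fixed bounded $\psi$. With $c_1=Em_1''$, (16) therefore gives

$$(I-T)(c_1+u)=m_1''+O(\delta),\qquad (I-T^T)(c_1-v)=P_2m_1''+O(\delta).$$

As $\|T\|_\infty,\|T^T\|_\infty\le\rho$, we obtain $w_j=\omega_j+O(\delta)$. Hence

$$\theta_{jk}=\langle\omega_j,\omega_k\rangle+O(\delta)=E\omega_j\omega_k+O(\delta).$$

The functions $\omega_1,\omega_2$ are linearly independent, because $P_j\omega_j=\phi_j\ne0$ and $P_k\omega_j=0$ for $k\ne j$. So the limit matrix is positive definite.

*Step 4: testing the equations.* Let $M(\hat u,\hat v)=(C\hat m_1'',0)$. By (11) and the identity $S_2^*(I-S_1^*S_2^*)^{-1}=(I-S_2^*S_1^*)^{-1}S_2^*$, we have $\hat w_1=\hat u+\hat v$. Put $y_1=\hat u-u$ and $y_2=\hat v-v$. By (16) and (8), $M(y_1,y_2)=(\zeta_1,\zeta_2)$, where

$$\zeta_1=C\Delta-C(S_1v-P_1v)+O(\delta),\qquad \zeta_2=-C(S_2u-P_2u)+O(\delta).$$

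Thus $|y_j|_*=O(g)$, by (14), (15) and Lemma A.2.

Let $\tilde u(x)$ and $\tilde v(z)$ be Lipschitz with zero means, so that $C$ changes them by $O(\delta)$. Take the inner product of the first equation with $\tilde u$ and of the second with $\tilde v$, and add:

$$\langle\tilde u+\tilde v,\,y_1+y_2\rangle=\langle\tilde u,\zeta_1\rangle+\langle\tilde v,\zeta_2\rangle+\langle\tilde u-S_1^{*T}\tilde u,\,y_2\rangle+\langle\tilde v-S_2^{*T}\tilde v,\,y_1\rangle.$$

The first two terms on the right are $O_p(g^2)$ by (14) and (15). By Lemma A.1(a) and (d), the vectors $\tilde u-S_1^{*T}\tilde u$ and $\tilde v-S_2^{*T}\tilde v$ have mean absolute entry $O(g)$. So the last two terms are $O_p(g^2)$ by (7). Choosing $\tilde u+\tilde v=\omega_k$ and using symmetry, we get

$$\|\hat w_j-\omega_j\|=O_p(g),\qquad\langle\omega_k,\hat w_j-\omega_j\rangle=O_p(g^2).$$

Expanding $\langle\hat w_j,\hat w_k\rangle$ about $\langle\omega_j,\omega_k\rangle$ proves (a).

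*Step 5: the constant under independence.* The last two terms of (12) are now $o(g^2)$. Indeed, the entries of $V_1S_2$ are $o(1/(ng))$ by Lemma A.1(e). Also $P_1\bar\beta_2$ is constant, so $V_1\beta_2=O(g^2\eta)$ by (9) and Lemma A.1(c).

We have $C\hat m_1''=\phi_1+C\Delta+O(\delta)$. By (12) and (14) with $u=1$, $\|C\Delta-V_1\varepsilon\|=O_p(g^2)$. Squaring gives

$$\hat\theta_{11}-\theta_{11}=2\langle\phi_1,V_1m_1-m_1''\rangle+\|V_1\varepsilon\|^2+2\langle\phi_1,V_1\varepsilon\rangle+o_p(g^2). \tag{17}$$

For interior $X_i$, Taylor's theorem, Lemma A.1 and (8) give

$$(V_1m_1-m_1'')_i=\frac{g_1^2}{24}\mu_4(K_{(2,3)})m_1^{(4)}(X_i)+o(g^2),\qquad \sum_l(V_1)_{il}^2=\frac{R(K_{(2,3)})}{ng_1^5f_1(X_i)}+o(g^2).$$

Both left sides are $O(g^2)$ in the strips. Averaging over $i$, and using $E\{1/f_1(X)\}=\ell_1$, shows that the first two terms of (17) together have conditional mean $-5\theta_1^aD_1g^2+o(g^2)$.

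Given the covariates, the variables $(V_1\varepsilon)_i^2$ have second moments $O(g^4)$, since $E(\sum_l c_l\varepsilon_l)^4\le3(\sum_l c_l^2)^2E\varepsilon_1^4$. Two of them are independent when $|X_i-X_k|>2g_1$. So $\|V_1\varepsilon\|^2$ has conditional variance $O(g^5)=o(g^4)$.

By (13), the third term of (17) is $-5\theta_1^a\xi_1g^2+o_p(g^2)$, and $\xi_1=O_p(1)$. If $\phi_1$ vanishes at both endpoints, it is $O(g)$ within $3g_1$ of them. Then $(V_1^T\phi_1)_l=O(g^{-1})$ in the strips too, and $\xi_1=o_p(1)$. ∎

**Proof of Theorem 2.2:** By Lemma A.2 and the triangle inequality,

$$\big|\hat\sigma-\|\varepsilon\|\big|\le\|\bar\varepsilon+d_1+d_2\|=O_p(n^{-2/5}).$$

Also $\|\varepsilon\|^2=\sigma^2+O_p(n^{-1/2})$. ∎

**Proof of (5):** By (4), the ratio of the bandwidths is $(\hat\sigma^2/\sigma^2)^{1/5}(\theta_{jj}/\hat\theta_{jj})^{1/5}$. Linearize, and apply Theorems 2.1(b) and 2.2. ∎

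**Proof of Theorem 2.4:** In the variables $y_j=n^{2/5}h_j^2$, the criterion (3) times $n^{4/5}$ is a quadratic form plus $\sigma^2R(K)\sum_j\ell_jy_j^{-1/2}$. For coefficients near the limit in Theorem 2.1(a), the form is positive definite, with either value of $c$. The criterion then has a positive definite Hessian and tends to infinity at the edges of the quadrant and at infinity. Its minimizer is therefore unique, and by the implicit function theorem it is a smooth function of $(\theta_{11},\theta_{12},\theta_{22},\sigma^2)$. Apply Theorems 2.1(a) and 2.2. ∎

### A.3 The Exact MASE

This subsection is needed only for (6) and Corollary 2.1. The covariates are independent and $K$ is Lipschitz.

**Proof of (6):** Take $p=1$, $g=n^{-1/5}$ and $h_j=t_jg$ with $t\in\mathcal T$. Then $\eta=n^{-3/10}(\log n)^{1/2}=o(n^{-2/7})$. Windows and strips are now those of the largest admissible bandwidth, so they do not depend on $t$.

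To locate a minimizer we must control increments in $t$. Write $F=O'(\epsilon)$ if, uniformly on $\mathcal T$,

$$F(t)=O(\epsilon),\qquad F(t)-F(t')=O\big(\epsilon\{|t-t'|+1/n\}\big).$$

Such bounds add and multiply in the usual way. The inverse of an $O'(1)$ matrix is $O'(1)$ if it is uniformly bounded.

If $\psi$ is bounded by 1 and has Lipschitz constant 1 in $t$, the error in (8) is $O'(\delta)$. To see this, apply Hoeffding's inequality to the values and difference quotients of $\psi$ on a grid of mesh $n^{-2}$, and round to the grid.

Since $K$ is Lipschitz, every function averaged in the proof of Lemma A.1 has a Lipschitz constant in $t$ of the same order as its stated bound. The $O(g)$ terms there come from increments of Lipschitz functions over distances $h_js$, which are $O'(g)$. Thus the entrywise and row-sum bounds of Lemma A.1, the bounds (9), and the bound on $M^{-1}$ all hold with $O'$ in place of $O$.

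*Step 1: reduction to one dimension.* By independence and Lemma A.1(c) and (e), $S_1^*C\beta_2=O'(g^2\eta)$, and the entries of $S_1^*S_2^*$ are $O'(\eta/(ng))$. The same holds with the indices exchanged. Apply $M^{-1}=I-M^{-1}(M-I)$ to (10). This gives

$$\hat m-\alpha-m_1-m_2=C(\bar\beta_1+\bar\beta_2)+O'(g^2\eta)+(W+\tilde W)\varepsilon,\qquad W=J+S_1^*+S_2^*,$$

where $\tilde W$ has entries $O'(\eta/(ng))$.

By (8), the average squared bias is $\operatorname{Var}\bar\beta_1+\operatorname{Var}\bar\beta_2+O'(g^4\eta)$. The average variance is $\sigma^2/n$ times the sum of squared entries of $W+\tilde W$. Since $\|W\|_\infty=O'(1)$, omitting $\tilde W$ changes that sum by $O'(\eta/g)$. Next,

$$\operatorname{tr}W^TW=1+\sum_j\big\{\operatorname{tr}S_j^TS_j-\|S_j^T\mathbf 1\|^2\big\}+2\operatorname{tr}S_1^TCS_2.$$

Lemma A.1 and (8) evaluate the terms as follows.

- $\operatorname{tr}S_j^TS_j=Q_j+O'(\eta/g)$, where $Q_j=\iint\lambda_j(x,y)^2f_j(x)f_j(y)\,dx\,dy$.
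- $\|S_j^T\mathbf 1\|^2=1+O'(g)$, and $g=o(\eta/g)$.
- Up to $O'(\eta)$, $n(S_1^TCS_2)_{ll}$ is the sample covariance over $k$ of $\lambda_1(X_k,X_l)$ and $\lambda_2(Z_k,Z_l)$. By independence this is $O'(\eta/g)$.

Therefore

$$\mathrm{MASE}=\sum_j\Big\{\operatorname{Var}\bar\beta_j+\frac{\sigma^2}nQ_j\Big\}-\frac{\sigma^2}n+O'(g^4\eta). \tag{18}$$

*Step 2: the univariate integrals.* Drop the index $j$. Let $\nu_k(x)=\int s^kK(s)f(x+hs)\,ds/f(x)$, and let $\pi_k(x)$ be the same with $K^2$ in place of $K$. Put

$$\Phi_k=\frac{\nu_2\nu_k-\nu_1\nu_{k+1}}{\nu_0\nu_2-\nu_1^2},\qquad \Psi=\frac{\nu_2^2\pi_0-2\nu_1\nu_2\pi_1+\nu_1^2\pi_2}{(\nu_0\nu_2-\nu_1^2)^2}.$$

The definition of $\lambda$ and Taylor's theorem give

$$\bar\beta=\tfrac12h^2m''\Phi_2+\tfrac16h^3m'''\Phi_3+O'(g^4),\qquad Q=h^{-1}\int_a^b\Psi\,dx.$$

The function $\Phi_3$ is $O'(g)$ in the interior and $O'(1)$ in the strips. Hence $\operatorname{Var}\bar\beta=\frac14h^4\operatorname{Var}(m''\Phi_2)+O'(g^6)$.

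Let $F$ be $\Phi_2$, $\Phi_2^2$ or $\Psi$. Write $F[y]$ for its value at the moments $\int_{-y}^1s^kK$ and $\int_{-y}^1s^kK^2$. For Lipschitz $u$ we claim that

$$\int_a^buF\,dx=F[1]\int_a^bu\,dx+h\{u(a)+u(b)\}\int_0^1(F[y]-F[1])\,dy+O'(g^2). \tag{19}$$

The odd moments enter $F$ only through products of two of them. So replacing $f(x+hs)$ by $f(x)$ on the support turns $F$ into $F[y(x)]$, where $y(x)=\min\{1,(x-a)/h,(b-x)/h\}$. Integrating $u(x)F[y(x)]$ gives the right side of (19).

The difference $F-F[y(x)]$ is $O'(g)$, so the strips contribute $O'(g^2)$ to its integral. In the interior, its linear part involves only the even moments, and it equals

$$\frac1{f(x)}\int\Lambda(s)\{f(x+hs)-f(x)\}\,ds+O'(g^2)$$

for a fixed bounded even $\Lambda$. Lemma A.3, applied to $u/f$ and a Lipschitz extension of $f$, now proves (19).

We have $\Phi_2[y]=\mu_2\gamma(y)$, $\gamma(1)=1$ and $\Psi[1]=R(K)$. Apply (19) with $(u,F)$ equal to $((m'')^2f,\Phi_2^2)$, $(m''f,\Phi_2)$ and $(1,\Psi)$. The result is

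$$\operatorname{Var}\bar\beta=\tfrac14\mu_2^2\theta^a(h^4+Bh^5)+O'(g^6),\qquad Q=R(K)\ell/h+\text{const}+O'(g).$$

*Step 3: the minimizer.* By (18), up to a term free of $t$,

$$n^{4/5}\,\mathrm{MASE}=\sum_j\mu_2^2\theta_j^a\Big\{\frac{t_j^4+gB_jt_j^5}4+\frac{H_j^5}{t_j}\Big\}+O'(\eta).$$

For large $n$ the sum is uniformly strongly convex on $\mathcal T$. Its minimizer $t^0$ solves $t_j^5(1+\frac54gB_jt_j)=H_j^5$, so $t_j^0=H_j(1-\frac14gB_jH_j)+O(g^2)$.

Comparing the MASE at $t^0$ and at any of its minimizers $t^*$ gives

$$|t^*-t^0|^2=O\big(\eta\{|t^*-t^0|+1/n\}\big),$$

so $t^*-t^0=O(\eta)$. Since $h_{j,AMASE}=gH_j\{1+O(\delta)\}$, it follows that

$$h_{j,AMASE}/h_{j,MASE}=1+\tfrac14B_jH_jn^{-1/5}+o_p(n^{-2/7}).$$

Combining this with (5) proves (6). ∎

**Proof of Corollary 2.1:** Drop the index $j$. If $m''(a)=m''(b)=Em''=0$, then $B=0$ and $\xi=o_p(1)$, so (6) gives the limit.

If $\phi(a)=\phi(b)=0$ but $Em''\ne0$, then $B$ is a positive multiple of $\int_0^1(\gamma-1)^2$, which is positive by Section 3. The normalized error then diverges.

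Finally suppose, say, that $\phi(a)\ne0$. Let $g=n^{-1/7}$ and $\tau=g^{3/4}$. Take a smooth $\chi_0$ that vanishes on $[1,\infty)$, with $\chi_0(0)=0$ and $\chi_0'(0)=1$. Put $\chi(x)=\tau\chi_0((x-a)/\tau)$. Then $V\chi-\chi''$ is $O(g^2\tau^{-3})$ and vanishes outside $[a,a+2\tau]$. By (8),

$$\langle V^T\phi,\chi\rangle=\int_a^b\phi f\chi''\,dx+o(1)=-\phi(a)f(a)+o(1).$$

Interior observations contribute $O(\tau^2/g)=o(1)$ to the left side. In the strips $\chi=O(g)$. The Cauchy–Schwarz inequality therefore forces $n^{-1}\sum_{\text{strips}}(V^T\phi)_l^2\ge c_0g^{-3}$ for some $c_0>0$, with probability tending to one.

So the conditional variance of $\xi$ stays away from zero, while its coefficients are $O(n^{-3/7})$. By Lindeberg's central limit theorem, $\xi$ divided by its conditional standard deviation is conditionally asymptotically standard normal. The other leading terms in (6) are nonrandom, so the normalized error cannot converge in probability to a constant. ∎
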